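# CUMULATIVE WEIGHTING OPTIMIZATION: A SHORT PROOF OF STABILITY IN THE DISCRETE CASE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cumulative Weighting Optimization (CWO) searches for a global maximum by evolving a probability distribution on the solution space. Lin and Marcus studied this evolution for a countable space, a finite nonempty set of maximizers, and a strictly concave Lipschitz weighting function. Their main theorem concerns the limit set, taken over all distribution rules and all initial distributions that give positive mass to a maximizer. It states that this set is compact and asymptotically stable in total variation. We give a short, self-contained proof under the same assumptions. The distance to the optimal distributions is exactly twice the mass of the non-optimal solutions, so stability can be read off from one scalar differential equation. No monotonicity of the expected outcome and no abstract Lyapunov theorem is needed.

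## 1 INTRODUCTION

A model-based method for global optimization maintains a probability distribution over candidate solutions and shifts it toward the better ones. In the CWO method of Lin and Marcus (2013), the shift comes from applying a concave weighting function to the tail probabilities of the objective value. For a countable solution space with finitely many maximizers, their main result (Theorem 9) says that the limit set of the resulting differential equation is compact and asymptotically stable.

Their proof, which adapts that of Wang et al. (2010), first identifies the limit set (their Theorems 6 and 7). It then splits the derivative of the expected outcome by sign (Lemma 5) and deduces that the expected outcome increases (Theorem 8). Finally, it obtains compactness from tightness, and stability from a Lyapunov theorem for metric spaces in Bhatia and Szegö (1970). CWO is also treated by Lin (2013) and Lin and Marcus (2016). Our comparison is with the conference paper, the only one of the three whose proofs we have examined.

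We observe that everything after the first stage can be dropped. If $m$ is the mass of the maximizers, then

$$\text{distance to the optimal distributions}=2(1-m),\qquad \dot m=w(m)-m,$$

where $w$ is the weighting function. Since $w(m)>m$ for $0<m<1$, the distance itself decreases to zero whenever $m(0)>0$. Compactness holds because the optimal distributions form a finite-dimensional simplex.

Neither displayed identity is new. The first is an elementary property of total variation. The second is the best outcome equation of Lin and Marcus, who use it to prove convergence in their Theorem 6. Scalar equations for the share of the best individuals go back at least to the takeover analysis of Goldberg and Deb (1991). Our contribution is to combine the two identities into a proof of the whole stability theorem. We also prove existence and uniqueness of solutions by following tail probabilities. This viewpoint appears in Blickle and Thiele (1995) for selection schemes and in Ataei and Forouzi (2026) for rank-based reweighting of densities.

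Section 2 states the problem, and Section 3 records the inequality we need for weighting functions. Section 4 introduces the dynamics and contains the proofs, none of which uses a result of Lin and Marcus. Section 5 gives two examples.

## 2 PROBLEM

Let $\mathcal X=\{1,2,3,\dots\}$; a finite set is handled in the same way. Given a bounded objective $H$ on $\mathcal X$ and a strictly increasing, nonnegative fitness function $\phi$, put $f=\phi\circ H$. The goal is to find an element of

$$\mathcal X^*:=\arg\max_{i\in\mathcal X}f(i)=\arg\max_{i\in\mathcal X}H(i).$$

**Assumption 1** The set $\mathcal X^*$ is nonempty and finite.

## 3 PROBABILITY WEIGHTING FUNCTIONS

**Definition 1** A *weighting function* is a nondecreasing Lipschitz map $w:[0,1]\to[0,1]$ that fixes $0$ and $1$. It is *optimal-seeking* if it is strictly concave.

**Assumption 2** The weighting function $w$ is optimal-seeking.

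A strictly concave function lies strictly above its chord, so

$$w(u)>u\qquad\text{for }0<u<1. \tag{1}$$

Assumptions 1 and 2 are in force from now on. They are the assumptions of Lin and Marcus (2013).

## 4 DISCRETE SOLUTION SPACE

Let $\mathcal P$ be the set of probability vectors on $\mathcal X$, with the total variation distance $d(x,q)=\sum_i|x_i-q_i|$. For $\mathcal L\subset\mathcal P$, put $d(x,\mathcal L)=\inf_{q\in\mathcal L}d(x,q)$. For $A\subset\mathcal X$, write $x_A=\sum_{i\in A}x_i$. Define

$$m(x):=x_{\mathcal X^*},\qquad \mathcal P^*:=\{x\in\mathcal P: m(x)=1\},\qquad \mathcal O:=\{x\in\mathcal P: m(x)>0\}.$$

A *level* is a nonempty set of the form $\{i:f(i)=z\}$. In particular, $\mathcal X^*$ is a level.

**Definition 2** A *distribution rule* is a family of functions $\beta_i:[0,\infty)\to[0,1]$, $i\in\mathcal X$, whose sum over each level equals $1$ at every time.

With $A_i=\{j:f(j)\ge f(i)\}$ and $B_i=\{j:f(j)>f(i)\}$, the CWO equation is

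$$\dot x_i(t)=\beta_i(t)\Big(w\big(x_{A_i}(t)\big)-w\big(x_{B_i}(t)\big)\Big)-x_i(t),\qquad i\in\mathcal X. \tag{2}$$

A *solution* is a map $x:[0,\infty)\to\mathcal P$ whose coordinates are locally absolutely continuous and satisfy Equation (2) almost everywhere. The right side is bounded, so this includes all classical solutions.

Our first theorem shows that solutions exist. It is included for completeness and is not used in the proof of the main result, which applies to any solution.

**Theorem 1** For every measurable distribution rule and every $p\in\mathcal P$, Equation (2) has exactly one solution with $x(0)=p$.

*Proof.* Let $\Phi_t$ be the flow of $\dot u=w(u)-u$ on $[0,1]$. The vector field is Lipschitz and vanishes at both endpoints. Hence, for every $t\ge0$, the map $\Phi_t$ is defined, nondecreasing and Lipschitz, and fixes $0$ and $1$.

Call $U\subset\mathcal X$ an *upper set* if $A_i\subset U$ for all $i\in U$. The sets $\mathcal X$, $A_i$ and $B_i$ are upper sets. For an upper set $U$, a vector $q\in\mathcal P$ and a weighting function $g$, we have

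$$\sum_{i\in U}\beta_i(s)\big(g(q_{A_i})-g(q_{B_i})\big)=g(q_U). \tag{3}$$

Indeed, the intervals $(q_{B_i},q_{A_i}]$, one for each level in $U$, are disjoint, lie in $[0,q_U]$, and have total length $q_U$. Integrating $g'$ over their union gives Equation (3).

Suppose $x$ is a solution starting at $p$. Variation of constants gives

$$x_i(t)=e^{-t}p_i+\int_0^te^{s-t}\beta_i(s)\Big(w\big(x_{A_i}(s)\big)-w\big(x_{B_i}(s)\big)\Big)ds. \tag{4}$$

All terms are nonnegative, so we may sum over an upper set $U$ under the integral. By Equation (3),

$$x_U(t)=e^{-t}p_U+\int_0^te^{s-t}w(x_U(s))\,ds.$$

This is the integral form of the scalar equation, so $x_U(t)=\Phi_t(p_U)$. The right side of Equation (4) is therefore determined by $p$ and $\beta$, which proves uniqueness.

For existence, define $x_i(t)\ge0$ by the right side of Equation (4), with $\Phi_s(p_{A_i})$ and $\Phi_s(p_{B_i})$ in place of $x_{A_i}(s)$ and $x_{B_i}(s)$. Summing over $U$ and using Equation (3) with $g=w\circ\Phi_s$ gives

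$$x_U(t)=e^{-t}p_U+\int_0^te^{s-t}w(\Phi_s(p_U))\,ds=\Phi_t(p_U).$$

Taking $U=\mathcal X$ shows that $x(t)\in\mathcal P$. Taking $U=A_i$ and $U=B_i$ shows that Equation (4) holds, and hence so does Equation (2). $\square$

The next two definitions are those of Lin and Marcus (2013).

**Definition 3** The *limit set* $\mathcal E_{\mathcal O}$ consists of all points $\lim_{t\to\infty}x(t)\in\mathcal P$, where $x$ ranges over the convergent solutions of Equation (2) with $x(0)\in\mathcal O$, under all distribution rules.

**Definition 4** A set $\mathcal L\subset\mathcal P$ is *Lyapunov stable* if for each $\varepsilon>0$ there is a $\delta>0$ such that every solution with $d(x(0),\mathcal L)<\delta$ satisfies $d(x(t),\mathcal L)<\varepsilon$ for all $t>0$. It is *asymptotically stable* if, in addition, there is a $\delta>0$ such that $d(x(0),\mathcal L)<\delta$ implies $d(x(t),\mathcal L)\to0$.

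We now come to the main result, which contains Theorems 7 and 9 of Lin and Marcus (2013).

**Theorem 2** Under Assumptions 1 and 2, $\mathcal E_{\mathcal O}=\mathcal P^*$, and this set is compact and asymptotically stable. Moreover, for every distribution rule and every solution, $d(x(t),\mathcal P^*)$ is nonincreasing, and it tends to zero if $x(0)\in\mathcal O$.

*Proof.* We first compute the distance. For $x\in\mathcal P$ and $q\in\mathcal P^*$,

$$d(x,q)=\sum_{i\in\mathcal X^*}|q_i-x_i|+\big(1-m(x)\big)\ge2\big(1-m(x)\big).$$

Equality holds when $q$ is obtained from $x$ by moving all the mass outside $\mathcal X^*$ to one maximizer. Hence

$$d(x,\mathcal P^*)=2\big(1-m(x)\big). \tag{5}$$

Now let $x$ be a solution and write $m(t)=m(x(t))$. For $i\in\mathcal X^*$ we have $A_i=\mathcal X^*$ and $B_i=\emptyset$. Adding Equation (2) over these finitely many $i$ gives

$$\dot m=w(m)-m. \tag{6}$$

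The right side is continuous in $t$, so this holds at every time.

By (1), $m$ is nondecreasing, so $d(x(t),\mathcal P^*)$ is nonincreasing. Thus $\mathcal P^*$ is Lyapunov stable with $\delta=\varepsilon$.

If $m(0)>0$, then $m(t)$ tends to some $\ell\in(0,1]$, and $\dot m(t)\to w(\ell)-\ell$. The latter limit is zero because $m$ is bounded, so $\ell=1$ by (1). Thus $d(x(t),\mathcal P^*)\to0$ whenever $x(0)\in\mathcal O$, that is, whenever $d(x(0),\mathcal P^*)<2$. This proves that $\mathcal P^*$ is asymptotically stable.

Finally, $\mathcal P^*$ is the simplex on the finite set $\mathcal X^*$, so it is compact. Being closed, it contains the limit of every convergent solution started in $\mathcal O$. Conversely, given $q\in\mathcal P^*\subset\mathcal O$, choose a constant rule with $\beta_i=q_i$ on $\mathcal X^*$. At $x=q$, the right side of Equation (2) is $q_i(w(1)-w(0))-q_i=0$ for $i\in\mathcal X^*$, and $\beta_i(w(1)-w(1))=0$ for all other $i$. So $q$ is a constant solution and belongs to $\mathcal E_{\mathcal O}$. Hence $\mathcal E_{\mathcal O}=\mathcal P^*$. $\square$

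**Remark** The proof uses concavity only through (1). Using it once more gives a rate. Suppose $0<m(0)<1$, and put

$$c=\frac{w(m(0))-m(0)}{1-m(0)}>0.$$

The concave function $w(u)-u$ lies above its chord $c(1-u)$ on $[m(0),1]$. Equations (5) and (6) then give

$$d(x(t),\mathcal P^*)\le e^{-ct}\,d(x(0),\mathcal P^*).$$

## 5 EXAMPLES

The first example shows why $m$ is better suited to the problem than the expected outcome. The Lyapunov function of Lin and Marcus (2013) is $V(x)=\max f-\sum_if(i)x_i$. Take $f(1)=2$ and $f(i)=2-1/i$ for $i\ge2$. For $n\ge2$, the point mass at $n$ has $V=1/n$, yet its distance to $\mathcal P^*$ is $2$. On an infinite space, a small value of $V$ therefore need not imply a small distance. Equation (5) holds however closely the non-optimal values approach the maximum.

The second example shows why Definition 3 ranges over all rules. Fix one constant rule and let $x(0)\in\mathcal O$. For $i\in\mathcal X^*$ we have $\dot x_i=\beta_iw(m)-x_i$ and $w(m(t))\to1$, so $x_i(t)\to\beta_i$. This rule produces a single limit point. When there are several maximizers, the rest of $\mathcal P^*$ is reached by varying the rule, as in the last step of the proof of Theorem 2.

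## 6 CONCLUSION

We have reproved the main theorem of Lin and Marcus (2013) under its original assumptions. The distance to the optimal distributions is an affine function of their best outcome variable, so the scalar equation for that variable gives both stability and attraction. Like the original theorem, the result concerns the exact dynamics in Equation (2), and we make no claim about sampled implementations of CWO.
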